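\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{Size Limits for Synchronization\\ by Reciprocal Coupling Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a network of identical phase oscillators can be if it is to
synchronize through coupling noise alone. The graph is connected, undirected and
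weighted. The two ends of each edge receive independent It\^o noises of equal
intensity, set by a coupling function that vanishes when the two phases agree.
A simple zero locally synchronizes every network of two or three oscillators.
With a zero of order $k\ge1$, a network of more than $Ak^{16}$ oscillators has
probability zero of synchronizing, whatever its graph and weights, where $A$ is
an absolute constant. Hence an analytic function of the phase difference can
synchronize only finitely many graphs. Conversely, a zero of large order $k$
locally synchronizes unweighted complete graphs of size up to a constant times
$\sqrt{k/\log k}$, and one smooth, flat function synchronizes all complete
graphs globally and almost surely. No coupling function synchronizes a regular
graph that is not complete. Finally, we apply the results for simple zeros to
scalar networks with drift and to averaged phase equations.
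\end{abstract}

\section{Introduction}

Noise can bring oscillators together. A common noise synchronizes uncoupled
limit cycles \cite{TT} and, under suitable conditions, general networks
\cite{RS}. Uncorrelated noise can improve the coherence of oscillators that are
already coupled \cite{NSKM}. Worsfold and Rogers \cite{WR} found coherent states
in a globally coupled population in which phase differences modulate only the
strength of independent noises.

Aminzare and Srivastava \cite{AS} (see also \cite{AS22}) studied networks whose
edges carry both a deterministic interaction and a state-dependent
\emph{coupling noise}. They also showed how such a noise arises from phase
reduction. In their almost sure criterion the coupling noise appears twice,
once against synchronization and once in its favor. The two effects compete most
directly when the deterministic interaction is absent, a case that \cite{AS}
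excludes by assumption.

Our goal is to find which finite networks can synchronize in that case, with
the graph, the weights and the coupling function $\cC$ all at our disposal. The
oscillators are identical and scalar, and the noises are independent. As in the
almost sure criterion of \cite{AS}, the coupling is \emph{reciprocal}: the two
ends of an edge feel noises of the same intensity. We obtain three types of
results.

First, there is a size limit. If $\cC$ has a simple zero at zero phase
difference, then two or three oscillators synchronize locally for all weights.
But if $|\cC(u)|\sim c_0|u|^k$ with $c_0>0$ and $k\ge1$, then no network with more
than $Ak^{16}$ nodes synchronizes. This is our main result. The constant $A$ is
absolute, so the limit cannot be evaded by hubs, by sparsity, or by weights of
very different magnitudes.

Second, the limit does grow like a power of $k$, although our upper and lower
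exponents differ. The unweighted complete graph on $N$ nodes synchronizes
locally once $k$ exceeds a constant times $N^2\log N$. The flat function
$\exp(-1/\sin^2(u/2))$ synchronizes every complete graph from every initial
condition.

Third, many graphs cannot be synchronized by any reciprocal coupling function.
They include all regular graphs that are not complete and all triangle-free
graphs that are not stars. For unweighted regular graphs and $\cC(u)=u$, the
exact size limit is three.

The paper proceeds as follows. Section~\ref{sec:model} sets up the model and
treats small networks. Sections~\ref{sec:size}, \ref{sec:complete} and
\ref{sec:graphs} prove the three types of results. Section~\ref{sec:general}
returns to the full model and the phase equations of \cite{AS}.
Section~\ref{sec:conclusions} lists what remains open.

\section{Synchronization in networks coupled by noise}\label{sec:model}

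For $N\geq2$ and $i=1,\dots,N$, let $\phi_i\in\R$ solve the It\^o equation
\begin{equation}\label{eq:model}
d\phi_i=\omega\,dt+\delta\sum_{j\ne i}c_{ij}\,\cC(\phi_j,\phi_i)\,dW_{ij},
\qquad \delta>0 .
\end{equation}

\textbf{The graph.} The weights satisfy $c_{ij}=c_{ji}\ge0$. The pairs with
$c_{ij}>0$ are the edges of a graph $\cG$, which is always assumed connected.

\textbf{The noise.} The $W_{ij}$ are independent standard Wiener processes. In
particular, $W_{ij}$ and $W_{ji}$ are independent. The function $\cC$ is
Lipschitz, with
\[
\cC(x,x)=0,\qquad |\cC(x,y)|=|\cC(y,x)|\quad\text{(reciprocity)}.
\]
When $\cC$ depends only on $u=x-y$, we write $\cC=\cC(u)$. We call $\cC(u)$
\emph{circular} if it is $2\pi$-periodic and vanishes only on $2\pi\mathbb Z$.

For $x\in\R^N$, let $e=x-\frac1N(\sum_i x_i)\one$ be its deviation from
$\cS=\R\one$, and let $e(t)$ be the deviation of $\phi(t)$. The process
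$\log\|e(t)\|$ has bounded It\^o coefficients. So if $e(0)\neq0$, then almost
surely (a.s.) $e(t)\ne0$ for all $t$.

\begin{definition}[\bit{Synchronization}]
The network \emph{synchronizes locally} if $\Prob\{e(t)\to0\}$ tends to $1$ as
$\|e(0)\|\to0$. It \emph{never synchronizes} if $\Prob\{e(t)\to0\}=0$ whenever
$e(0)\ne0$. For circular $\cC$, it \emph{synchronizes globally} if, from every
initial condition, all phase differences tend to $0$ modulo $2\pi$ a.s.
\end{definition}

For $2\pi$-periodic $\cC(u)$, ``never'' also rules out convergence modulo $2\pi$
from unsynchronized phases. To see this, apply it to the countably many lifts of
the initial condition.

\begin{definition}[\bit{Order of the coupling noise}]
The function $\cC$ has \emph{order} $k\ge1$ with \emph{ratio} $\kappa\geq1$ if
there are $\underline c>0$ and $r_0\in(0,\infty]$ such that
\[
\underline c\,|x-y|^k\le|\cC(x,y)|\le\kappa\,\underline c\,|x-y|^k
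\qquad\text{for } |x-y|\le r_0 .
\]
\end{definition}

If $|\cC(u)|\sim c_0|u|^k$ as $u\to0$, with $c_0>0$, then every $\kappa>1$ is
allowed.

\begin{definition}[\bit{Gauge}]
A \emph{gauge} is a $C^2$ function $f$ on $\R^N\setminus\cS$ with
$f(ax+b\one)=f(x)+\log a$ for all $a>0$ and $b\in\R$.
\end{definition}

For a gauge, $f-\log\|e\|$, $\|e\|\nabla f$ and $\|e\|^2\nabla^2f$ are bounded,
and $\nabla f$ and $\nabla^2f$ annihilate $\one$. By reciprocity, the generator
of \eqref{eq:model} acts on functions of $e$ by
\[
\cL=\frac12\sum_{i<j}s_{ij}\Delta_{ij},\qquad
s_{ij}=\delta^2c_{ij}^2\,\cC(x_j,x_i)^2,\qquad
\Delta_{ij}=\partial_i^2+\partial_j^2 .
\]
We also write
\[
q=\|e\|^{-2}\sum_{i<j}s_{ij},\qquad
\cL_1=\frac12\sum_{i<j}c_{ij}^2(x_i-x_j)^2\Delta_{ij}.
\]
Each edge thus drives a time-changed planar Brownian motion. The plane is the
critical dimension for approaching a point, which makes the problem delicate.

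Independent multiplicative noises on edges have also been studied in consensus
theory \cite{NL,LWZ}. Mean square criteria do not apply to \eqref{eq:model},
because $e(t)$ is a martingale. Li, Wu and Zhang settled the linear problem for
two nodes \cite[Remark~16]{LWZ}. Their general almost sure criterion
\cite[Theorem~4.3]{LWZ} amounts here to $\cL_1\log\|e\|<0$, which already fails
for the unweighted path on three nodes, at $x=(1,0,-1)$. Their statement for all
connected graphs \cite[Corollary~4.2]{LWZ} concerns the different model
$W_{ij}=W_{ji}$. We know of no earlier size limit that is uniform over graphs and
weights. The criterion of \cite{AS} is discussed in the Appendix.

\begin{theorem}[\bit{Two or three oscillators}]\label{thm:small}
Let $N\le3$. For all weights there is a gauge $f$ with $\sup\cL_1f<0$. If
$\cC=\cC(u)$ and $|\cC(u)/u|\to c_0>0$ as $u\to0$, then \eqref{eq:model}
synchronizes locally, and globally if $\cC$ is circular.
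\end{theorem}

We use the following version of Khasminskii's Lyapunov method \cite{Kh}. The
work in this paper lies in constructing the gauges.

\begin{lemma}\label{lem:gauge}
Let $f$ be a gauge and let $r,\lambda>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\cL f\ge0$ for $0<\|e\|\le r$, then \eqref{eq:model} never
synchronizes.
\item If $\cC=\cC(u)$ and $\cL f\le-\lambda q<0$ for $0<\|e\|\le r$, then
\eqref{eq:model} synchronizes locally. It synchronizes globally if, in addition,
$\cC$ is circular and either $N\le3$ or $\cG$ is complete.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix an integer $n\geq0$. On $\{\|e(n)\|<r\}$, stop $f(\phi(t))$, $t\ge n$,
when $\|e\|$ reaches $r$. This gives a local submartingale that is bounded above,
so it has a finite limit a.s. If $e(t)\to0$, then for some $n$ it is never
stopped and tends to $-\infty$. That event therefore has probability zero.

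(ii) For small $p>0$, the function $Y=\exp(pf)$ is comparable to $\|e\|^p$ and
satisfies
\[
\cL Y=pY\Big(\cL f+\frac p2\sum_{i<j}s_{ij}
\big((\partial_if)^2+(\partial_jf)^2\big)\Big)\le-\frac{p\lambda}2\,qY
\qquad(0<\|e\|\le r).
\]
Let $\|e(0)\|<r$, and let $t_r$ be the first time that $\|e\|=r$. Stopped at
$t_r$, the process $Y$ is a bounded supermartingale. Hence
$\Prob\{t_r<\infty\}=O(\|e(0)\|^p)$. Also, $Y$ converges and
$\int_0^{t_r}qY\,dt<\infty$ a.s. Since $q$ is bounded away from zero on each
shell $0<r'\le\|e\|\le r$, the limit is zero on $\{t_r=\infty\}$.

Under the additional assumptions, at an unsynchronized point of the torus the
variance $\sum_js_{ij}$ vanishes for at most one node $i$. So the phase
differences form a diffusion on the $(N-1)$-torus that is uniformly elliptic
outside each neighborhood of $0$. It enters each such neighborhood a.s., and the
strong Markov property completes the proof.
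\end{proof}

\begin{proof}[\bit{Proof of Theorem \ref{thm:small}}]
For $N=2$, $\cL_1\log|x_1-x_2|=-c_{12}^2$. For $N=3$ and
$\{i,j,l\}=\{1,2,3\}$, put
\[
D_l=(x_i-x_j)^2,\qquad w_l=c_{ij}^2,\qquad \Delta_l=\Delta_{ij},\qquad
f_l=\tfrac12\log(D_i+D_j).
\]
Rescale the weights so that $\sum_l w_l=1$, and take $f=\sum_lw_lf_l$. By
homogeneity we may evaluate $\cL_1f$ where $D_1+D_2+D_3=1$. There $D_l\le2/3$,
since $D_l\le2(D_i+D_j)$. Differentiation gives $\Delta_lf_l=0$ and, for
$m\ne l$,
\[
T_{ml}:=D_m\Delta_mf_l=\frac{D_m(3D_l-2D_m-1)}{(1-D_l)^2}.
\]
Thus $2\cL_1f=\sum_{m<l}w_mw_l(T_{ml}+T_{lm})$. Let $a\le b$ be the numbers
$D_m,D_l$, so that $0<b\le2/3$. The sign of $T_{ml}+T_{lm}$ is that of
\[
a(1-a)^2(3b-2a-1)-b(1-b)^2(1+2b-3a).
\]
Since $1+2b-3a\ge1-b>0$, this is negative if $3b-2a-1\le0$. Otherwise $b>1/3$, so
$b(1-b)^2\ge2/27$, while $a(1-a)^2\le4/27$. The expression is then at most
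$\frac2{27}(4b-a-3)<0$. At least two of the $w_l$ are positive, so $\cL_1f<0$,
and this is uniform by compactness.

Finally, $\cL f=c_0^2\delta^2\cL_1f+o(1)$ as $e\to0$, and $q$ is bounded and
positive for small $e\neq0$. Lemma~\ref{lem:gauge}(ii) applies.
\end{proof}

\section{A size limit for coupling noise of finite order}\label{sec:size}

\begin{theorem}[\bit{Size limit, uniform in the graph and the weights}]
\label{thm:size}
There is an absolute constant $A$ with the following property. Let $\cC$ have
order $k$ with ratio $\kappa$, and let
\[
N\ge A\kappa^2k^{16}.
\]
Then for every connected weighted graph on $N$ nodes there are a gauge $f$ and
$\lambda>0$, both independent of $\delta$, such that
\[
\cL f\ge\lambda\delta^2\|e\|^{2k-2}\qquad\text{whenever }
0<\max_{i,j}|x_i-x_j|\le r_0 .
\]
In particular, \eqref{eq:model} never synchronizes.
\end{theorem}

The gauge $\log\|e\|$ is subharmonic in every plane $(x_i,x_j)$ up to an error
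of order $1/N$. This does not suffice, since one edge may be arbitrarily heavier
than all the others. We remove the error exactly on a matching of heavy edges.
On each other edge, we move it to states where a heavier edge compensates for
it. The first task rests on the planar identity
\begin{equation}\label{eq:planar}
\Delta\,\tfrac12\log(\alpha\rho^2+Q_0)=\frac{2\alpha Q_0}{(\alpha\rho^2+Q_0)^2},
\end{equation}
where $\rho$ is the distance to a fixed point and $\alpha>0$, $Q_0\ge0$ are
constants.

\begin{proof}
By homogeneity, compactness and Lemma~\ref{lem:gauge}(i), it suffices to find a
gauge $f$ with
\begin{equation}\label{eq:goal}
\sum_{i<j}t_{ij}\,c_{ij}^2\,|x_i-x_j|^{2k}\,\Delta_{ij}f(x)>0
\qquad\text{whenever }\|e\|=1,\quad t_{ij}\in[1,\kappa^2].
\end{equation}
Let $\nu$ be a small absolute constant, and put
\[
L=k^8,\qquad \eta=\nu\kappa^{-2}L^{-2},\qquad A=\nu^{-2},
\qquad\text{so that }\ 1/N\le\nu\eta .
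\]
In this proof the constants in $O(\cdot)$ are absolute and do not depend on
$\nu$. There are four steps.

\medskip\noindent\textbf{Step 1. Constructing a gauge.}
Choose a heaviest edge, then a heaviest edge disjoint from it, and so on, as long
as possible. List these edges in the order chosen, followed by the remaining
nodes as singletons. Call the members of this list \emph{blocks}. Then:
\begin{enumerate}[label=(G),leftmargin=3em]
\item If an edge $\{i,j\}$ is not a block, and $i$ lies in the earlier block,
then that block is an edge $\{i,i'\}$ with $c_{ii'}\ge c_{ij}$.
\end{enumerate}
Define
\[
Q=\|e\|^2-\frac1N\sum_{\{i,j\}\text{ a block}}(x_i-x_j)^2
=\frac1N\sum_{\{i,j\}\text{ not a block}}(x_i-x_j)^2 ,
\]
where the sums run over pairs of nodes. Then
$(1-\frac2N)\|e\|^2\le Q\le\|e\|^2$. For any set $B$ of one or two nodes, let
$m_B$ be the mean of the coordinates outside $B$, and let
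\begin{equation}\label{eq:T}
T_B=\sum_{l\notin B}(x_l-m_B)^2
=\|e\|^2-\sum_{i\in B}e_i^2-\frac{(\sum_{i\in B}e_i)^2}{N-|B|}.
\end{equation}
This is the minimum of $\|e\|^2$ over the variables $x_i$, $i\in B$. If $B$ is a
block, split the first sum as $T_B=T_B^++T_B^-$. The part $T_B^+$ collects the
nodes in later blocks, and $T_B^-$ those in earlier blocks.

Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1/3]$ and
$\chi(s)+\chi(1-s)=1$. For $0\le\theta\le\pi/2$, let
\[
\Psi(\theta)=\chi(k\theta)\,\theta^2+(1-\chi(k\theta))\,(\pi/2-\theta)^2 .
\]
Then $\Psi''=2$ outside $I=[\frac1{3k},\frac2{3k}]$. Write
$\Psi(\theta)=F(\sin^2\theta)$. Since $\arcsin^2\!\sqrt s$ is smooth at $s=0$,
the function $F$ is smooth on $[0,1]$, with $F(0)=F(1)=0$. Put
\[
g_+(s)=\chi(s)F(s)/s,\qquad g_-(s)=\chi(s)F(1-s)/s,
\]
extended by zero for $s\ge2/3$. These functions are smooth on $[0,\infty)$, and
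\begin{equation}\label{eq:partition}
s\,g_+(s)+(1-s)\,g_-(1-s)=F(s)\qquad(0\le s\le1).
\end{equation}
They and their derivatives up to order three are $O(L)$. Indeed,
$F(s)=\arcsin^2\!\sqrt s$ for $s\le1/(10k^2)$, and $F^{(n)}(s)=O(s^{-n})$ on the
rest of $[0,1]$ for $n\le4$. Finally, set
\[
h=\sum_{\text{blocks }B}
\Big[g_+\Big(\frac{T_B}Q\Big)\frac{T_B^+}Q+g_-\Big(\frac{T_B}Q\Big)\frac{T_B^-}Q\Big],
\qquad f_0=\tfrac12\log Q+\eta h .
\]
A block contributes to $h$ near $x$ only if $T_B\le\frac23Q$ at $x$. By
\eqref{eq:T}, this forces $\sum_{i\in B}e_i^2>\frac14\|e\|^2$, so at most three
blocks contribute. All the quadratic forms above have operator norm at most one.
Therefore, on $\frac12\le\|e\|\le\frac32$, the derivatives of $h$ of order at most
three along unit vectors are $O(L)$.

\medskip\noindent\textbf{Step 2. Estimates for one pair.}
Let $\|e\|=1$ and $d_{ij}=T_{\{i,j\}}^{1/2}$. We have
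$\Delta_{ij}\log\|e\|=2(1-\frac1N-e_i^2-e_j^2)$, and the form $Q-\|e\|^2$ has
operator norm at most $2/N$. So for every pair,
\begin{equation}\label{eq:anypair}
\Delta_{ij}f_0=2d_{ij}^2+\eta\,\Delta_{ij}h+O(1/N)\ \ge\ 2d_{ij}^2-O(\eta L).
\end{equation}

Suppose that $B=\{i,j\}$ is a block. Then $Q$ has no term in $x_ix_j$. As a
function of $(x_i,x_j)$, it has the form $\alpha\rho^2+Q_0$ with $\alpha=1-2/N$
and $Q_0\ge\alpha T_B$. By \eqref{eq:planar},
$\Delta_{ij}\frac12\log Q\ge\frac32T_B$. Since $T_B^\pm$ do not depend on $x_i$ or
$x_j$, the term of $h$ indexed by $B$ adds $O(LT_B)$ to $\Delta_{ij}h$. By
\eqref{eq:T}, another block can contribute only if $T_B\ge1/5$. Hence
$\Delta_{ij}h=O(LT_B)$, and
\begin{equation}\label{eq:block}
\Delta_{ij}f_0\ge d_{ij}^2\qquad\text{if $\{i,j\}$ is a block.}
\end{equation}

Suppose instead that $i$ lies in a block $B$, that $j$ lies in a later block
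$B'$, and that $d=d_{ij}\le1/2$. Put $m=m_{\{i,j\}}$, $a=x_i-m$ and $b=x_j-m$.
Write $(|a|,|b|)=\rho(\cos\theta,\sin\theta)$ with $\theta\in[0,\pi/2]$. Then
\[
e_i=a+O(1/N),\qquad e_j=b+O(1/N),\qquad \rho^2=1-d^2+O(1/N).
\]
Let $x'$ be obtained from $x$ by replacing all the other coordinates by $m$, so
that $\|x-x'\|=d$. Consider the plane through $x'$ in which only $x_i$ and $x_j$
vary. On it, as quadratic forms in $(a,b)$ and up to $O(1/N)$ in the
coefficients,
\[
Q=a^2+b^2,\qquad T_B^+=b^2,\qquad T_{B'}^-=a^2,\qquad T_B^-=T_{B'}^+=0,
\]
and $T_{B''}=a^2+b^2$ for every other block $B''$. By \eqref{eq:partition}, the
restriction of $h$ to this plane differs from $\Psi(\theta)$ by $O(L/N)$ in $C^2$
near $x'$. The bound on third derivatives now gives
\[
\Delta_{ij}h(x)=\Psi''(\theta)/\rho^2+O(Ld+L/N).
\]
Insert this in \eqref{eq:anypair} and complete the square in $d$. If
$\theta\notin I$, we get
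\begin{equation}\label{eq:light}
\Delta_{ij}f_0\ge\eta+2d^2-O(\eta Ld+1/N)\ge\eta-O(\eta^2L^2+1/N)
\ge\eta\,(1-O(\nu))>0 .
\end{equation}

\medskip\noindent\textbf{Step 3. Compensating for a bad edge.}
Call an edge $\{i,j\}$ \emph{bad} at $x$ if it is not a block and
$\Delta_{ij}f_0(x)\le0$. Suppose there is one, with $i$ in the earlier block. By
\eqref{eq:anypair}, $d^2=O(\eta L)=O(\nu k^{-8})$. By \eqref{eq:light},
$\theta\in I$. For small $\nu$ it follows that
\[
|a|\ge3/4,\qquad |b|\ge0.3/k,\qquad |b|/|a|\le0.8/k .
\]
Every other pair $\{l,n\}$ omits $i$ or $j$, so \eqref{eq:T} gives
$d_{ln}^2\ge0.08k^{-2}$. Then \eqref{eq:anypair} gives
$\Delta_{ln}f_0\ge0.1k^{-2}$. So only the bad edge can make a negative
contribution to the sum \eqref{eq:goal} for $f_0$.

Let $\{i,i'\}$ be the block given by (G). Then $|x_i-x_{i'}|\ge|a|-d>0$, and
\[
|x_i-x_j|\le|a|+|b|\le(1+1/k)\,|x_i-x_{i'}|.
\]
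Since $(1+1/k)^{2k}<8$ and $c_{ij}\le c_{ii'}$, the terms for $\{i,j\}$ and
$\{i,i'\}$ add up to at least
\[
c_{ii'}^2\,|x_i-x_{i'}|^{2k}\,\big(0.1k^{-2}-O(\kappa^2\eta L)\big).
\]
This is positive, because $\kappa^2\eta L=\nu k^{-8}$. Hence $f_0$ satisfies
\eqref{eq:goal} wherever there is a bad edge.

\medskip\noindent\textbf{Step 4. Strict positivity.}
If there is no bad edge, all the terms are nonnegative by \eqref{eq:block}.
Suppose they all vanish. Then $x_i=x_j$ on every edge that is not a block. As
$\cG$ is connected and $x\notin\cS$, some block $\{i,j\}$ has $x_i\ne x_j$, and
\eqref{eq:block} gives $d_{ij}=0$. So $x$ is constant outside this block. Some
edge leaves the block, so all coordinates of $x$ but one are equal.

Let $h_1=\prod_{l=1}^N\big(T_{\{l\}}/\|e\|^2\big)$. At a point where only $x_i$
differs from the rest, $T_{\{i\}}$ and its gradient vanish, and the other factors
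are positive. So $\Delta_{ij}h_1>0$ there for every $j\ne i$, and $h_1$ satisfies
the inequality in \eqref{eq:goal} at that point. By compactness,
$f=f_0+\eta_1h_1$ satisfies \eqref{eq:goal} everywhere for small $\eta_1>0$.
\end{proof}

\begin{remark}
A nonzero real analytic function $\cC(u)$ has a zero of finite order at $0$. It
can therefore synchronize only finitely many graphs, even if the weights are
tuned to each graph.
\end{remark}

\section{Synchronization of complete networks by noise of high order}
\label{sec:complete}

We now show that the size limit must depend on the order.

\begin{theorem}[\bit{Complete graphs}]\label{thm:complete}
There is an absolute constant $A'$ with the following property. Let $\cG$ be
complete, with weights in $[c_{\min},c_{\max}]\subset(0,\infty)$. Let
$\cC=\cC(u)$, and suppose that $|\cC(u)|/u^k$ is positive and nondecreasing on
some interval $(0,r_0]$, where
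\[
k\ge A'N^2\log(Nc_{\max}/c_{\min}).
\]
Then \eqref{eq:model} synchronizes locally, and globally if $\cC$ is circular.
\end{theorem}

For large $k$, nearly all the noise acts on the leading and the lagging
oscillator. For three particles with rank-based variances, Ichiba and Karatzas
\cite{IK} showed that two diffusing outer particles can pinch the middle one.
Conditions that exclude total collisions of $N$ such particles are given in
\cite{BS}. We do not use these results. Instead, fix a level $z$ between the
extremes and consider the total excess above $z$ and the total deficit below it.
When only the extremes move, these two quantities perform a planar Brownian
motion. Our gauge is a smoothed minimum, over $z$, of the logarithm of its
modulus.

\begin{proof}
The proof has four steps.

\medskip\noindent\textbf{Step 1. The gauge and its derivatives.}
For $x\notin\cS$ and $z\in\R$, let
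\[
U=\sum_i(x_i-z)_+,\qquad D=\sum_i(z-x_i)_+,\qquad R=\sqrt{U^2+D^2},\qquad
V(x)=\int_\R R^{-\beta}dz,
\]
where $\beta\ge2$ is chosen below. Then $V(ax+b\one)=a^{1-\beta}V(x)$. Put
$g_i=\partial_i\log R$ and $h_i=\partial_i^2\log R$. Explicitly,
\[
(g_i,h_i)=\Big(\frac U{R^2},\frac{D^2-U^2}{R^4}\Big)\ \text{ for }z<x_i,\qquad
(g_i,h_i)=\Big(\frac{-D}{R^2},\frac{U^2-D^2}{R^4}\Big)\ \text{ for }z>x_i .
\]
By dominated convergence,
\[
\partial_iV=-\beta\int_{-\infty}^{x_i}UR^{-\beta-2}dz
+\beta\int_{x_i}^\infty DR^{-\beta-2}dz .
\]
Both integrands are locally Lipschitz in $(x,z)$, and smooth in $x$ unless $z$ is
one of the coordinates. Leibniz's rule and dominated convergence show that $V$ is
$C^2$. So $f=-(\beta-1)^{-1}\log V$ is a gauge. With the probability density
$\mu(z)=R^{-\beta}/V$, the same computation gives
\begin{equation}\label{eq:logV}
\partial_i^2\log V=\beta^2\operatorname{Var}_\mu(g_i)-\beta\int h_i\,\mu\,dz
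-\beta\,\frac{U+D}{R^2}\,\mu\,\Big|_{z=x_i}.
\end{equation}

\medskip\noindent\textbf{Step 2. Locating the density.}
In Steps 2 and 3, normalize $\min_i x_i=0$ and $\max_i x_i=1$. Then $U+D\ge1$, so
$R\ge1/\sqrt2$, $|h_i|\le2$ and $(U+D)/R^2\le2$. Also, $R\le N$ on $[0,1]$, and
$R$ is $N$-Lipschitz in $z$. Let $R_*=R(z_*)$ be its minimum. Since
$R/R_*\le\exp(2N|z-z_*|)$, we have $V\ge R_*^{-\beta}/(N\beta)$. Hence
\begin{equation}\label{eq:density}
\mu\le N\beta\,(R/R_*)^{-\beta}\le N\beta .
\end{equation}
By \eqref{eq:logV}, every pair satisfies
\begin{equation}\label{eq:short}
\Delta_{ij}\log V\ge-8N\beta^2 .
\end{equation}

Let $\tau=1/(8N^2)$ and $J=(\tau,1-\tau)$. For almost every $z\ge1-2\tau$, with
primes denoting $z$-derivatives,
\[
U\le\frac1{4N},\qquad |U'|\le N,\qquad D\ge\frac{15}{16},\qquad D'\ge1,
\qquad\text{so}\quad R'\ge\frac{D-1/4}{D+1/8}\ge\frac12 .
\]
Symmetrically, $R'\le-1/2$ for almost every $z\le2\tau$. So at a point
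$z\notin J$ whose distance from $J$ is $s$, we have
$R\ge R_*\big(1+\frac{\tau+s}{2N}\big)$. By \eqref{eq:density}, both
$\sup_{J^c}\mu$ and $\int_{J^c}\mu$ are at most
\[
\varepsilon=4N^2\beta\,\Big(1+\frac1{16N^3}\Big)^{1-\beta}.
\]
Take $\beta=A_1N^4$, so that $\varepsilon\le4N^2\beta\exp(-A_1N/64)$. Fix the
absolute constant $A_1\geq1$ so large that $8\beta\varepsilon\le1/(512N^4)$ for
all $N\ge2$.

\medskip\noindent\textbf{Step 3. Long pairs.}
Suppose that $x_i-x_j\ge1-\tau$, so that $x_j\le\tau$ and $x_i\ge1-\tau$. Then
$h_i+h_j=0$ on $J$. The last two terms of \eqref{eq:logV}, summed over $i$ and
$j$, are therefore at least $-8\beta\varepsilon$.

On $J$, the vector $G=(g_i,-g_j)$ is the image of $(U,D)$ under inversion in the
unit circle. Since $D-U=Nz-\sum_lx_l$, for $z,z'\in J$ we get
\[
\|G(z)-G(z')\|=\frac{\|(U,D)(z)-(U,D)(z')\|}{R(z)R(z')}\ge\frac{|z-z'|}{\sqrt2\,N}.
\]
Draw $z$ and $z'$ independently from $\mu$. By \eqref{eq:density} and
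$\varepsilon\le1/8$, with probability at least $1/4$ both lie in $J$ and
$|z-z'|\ge1/(4N\beta)$. Thus
\[
\operatorname{Var}_\mu(g_i)+\operatorname{Var}_\mu(g_j)
=\tfrac12\mathbb E\|G(z)-G(z')\|^2\ge\frac1{256N^4\beta^2},
\]
and so
\begin{equation}\label{eq:long}
\Delta_{ij}\log V\ge\frac1{512N^4}.
\end{equation}

\medskip\noindent\textbf{Step 4. Summing over the edges.}
Now let $r=\max_ix_i-\min_ix_i\in(0,r_0]$. The bounds \eqref{eq:short} and
\eqref{eq:long} acquire a factor $r^{-2}$. Pairs with $|x_i-x_j|\ge(1-\tau)r$
obey \eqref{eq:long}, and one of them has length exactly $r$. The other pairs
have $|\cC(x_i-x_j)|\le(1-\tau)^k|\cC(r)|$. Therefore
\[
2\cL\log V\ge\frac{\delta^2\,\cC(r)^2}{r^2}
\Big(\frac{c_{\min}^2}{512N^4}-4N^3\beta^2c_{\max}^2\exp(-2k\tau)\Big).
\]
The bracket is positive if $A'$ is a large enough absolute constant. Since $q$ is
positive and at most a constant times $\cC(r)^2/r^2$,
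Lemma~\ref{lem:gauge}(ii) applies to $f$.
\end{proof}

\begin{example}[\bit{The size limit is polynomial in the order}]
Let $N^*(k)$ be the largest size of a connected weighted graph that synchronizes
locally with $\cC(u)=|\sin(u/2)|^k$. The function $\cC(u)/u^{k-1}$ increases for
small $u>0$. Theorems~\ref{thm:size} and \ref{thm:complete} give an absolute
constant $a>0$ such that, for large $k$,
\[
a\sqrt{k/\log k}\ \le\ N^*(k)\ \le\ Ak^{16}.
\]
\end{example}

\begin{example}[\bit{One function for all complete graphs}]\label{ex:flat}
Let $\cC(u)=\exp(-1/\sin^2(u/2))$, with value $0$ on $2\pi\mathbb Z$. This
function is smooth and circular. Since $u(\log\cC)'(u)\to\infty$ as
$u\downarrow0$, it meets the monotonicity assumption of
Theorem~\ref{thm:complete} for every $k$. So it synchronizes every complete graph
globally, for all positive weights and all $\delta>0$.
\end{example}

\begin{remark}
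The convergence in Theorem~\ref{thm:complete} is slower than exponential, because
the It\^o coefficients of $\log\|e\|$ tend to zero with $e$. We do not claim that
it survives the addition of a state-dependent drift.
\end{remark}

\section{Graphs that no reciprocal coupling noise synchronizes}\label{sec:graphs}

\begin{theorem}[\bit{An obstruction in the complement graph}]\label{thm:graph}
Suppose there is a permutation $i\mapsto i^*$ of the nodes such that $i^*$ is
never equal or adjacent to $i$. Then \eqref{eq:model} never synchronizes,
whatever the weights and the reciprocal function $\cC$. Such a permutation exists
in each of these cases:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\cG$ is regular and not complete;
\item $\cG$ is triangle-free and not a star;
\item every node has fewer than $(N-1)/2$ neighbors.
\end{enumerate}
\end{theorem}

Regularity refers to the unweighted graph, and a single edge counts as a star.
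The matrix of the quadratic form below is the Gram matrix of an orthonormal
representation of the complement graph, in the sense of Lov\'asz \cite{Lo}. We
use it in the spirit of the trace condition for transience in \cite{PPS}.

\begin{proof}
Let $Q=\frac12\sum_i(x_i-x_{i^*})^2$. Each $x_i^2$ has coefficient one, and
$x_ix_j$ is absent if $\{i,j\}$ is an edge. By \eqref{eq:planar},
$\cL\log Q\ge0$ wherever $Q>0$. Start at a rational time at which $Q>0$. Until
$Q$ vanishes, $\log Q(\phi(t))$ is bounded below by a continuous local
martingale. Being a time-changed Brownian motion, the latter cannot tend to
$-\infty$, in finite or infinite time.

So, up to a null event, $e(t)\to0$ implies $Q(\phi(t))=0$ for all $t$. On that
event $\nabla Q=0$ along the path, and It\^o's formula gives
$\int_0^\infty\sum_{i<j}s_{ij}\,dt=0$. Then $e(t)$ has no quadratic variation and
equals $e(0)$. This proves the first claim.

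Suppose now that no such permutation exists. Let $\Gamma$ denote neighborhoods in
the complement graph. By Hall's theorem, $|\Gamma(X)|<|X|$ for some set $X$ of
nodes. Put $K=X\setminus\Gamma(X)$. Then $K$ is a clique of $\cG$, and
$\Gamma(K)\subset\Gamma(X)\setminus X$. Hence $\Gamma(K)$ is disjoint from $K$,
and $|\Gamma(K)|<|K|$.

In case (a), the complement is regular of positive degree, and counting its edges
at $K$ gives $|\Gamma(K)|\ge|K|$. In case (b), $|K|\le2$. If $|K|=1$, its node is
adjacent to all the others, so $\cG$ is a star. If $|K|=2$, every other node lies
in $\Gamma(K)$, so $N\le3$ and $\cG$ is again a star. In case (c), a node of $K$
has at least $N-1-|\Gamma(K)|\ge(N-1)/2$ neighbors. Each case is a contradiction.
\end{proof}

Together with Example~\ref{ex:flat}, this shows that \emph{a connected regular
graph can be synchronized by some reciprocal coupling noise if and only if it is
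complete}. For linear noise we can find the exact size limit in this class.

\begin{proposition}[\bit{Three but not four}]\label{prop:regular}
Let $\cG$ be regular with unit weights, and let $\cC(u)=u$. Then \eqref{eq:model}
synchronizes locally if $N\le3$ and never synchronizes if $N\ge4$. If $\cG$ is
complete and $e(0)\neq0$, then
\[
\liminf_{t\to\infty}\frac1t\log\|e(t)\|\ge\delta^2\,\frac{N-4}2\qquad a.s.
\]
\end{proposition}

\begin{proof}
By Theorems~\ref{thm:small} and \ref{thm:graph}, only complete graphs remain. Let
$p_n=\sum_ie_i^n/\|e\|^n$. At a point with $\|e\|=1$, we have
$\cL_1=\frac12\sum_i(Ne_i^2+1)\partial_i^2$ and
\begin{align*}
\partial_i^2\log\|e\|&=1-\tfrac1N-2e_i^2,\\
\partial_i^2p_4&=12\big(1-\tfrac2N\big)e_i^2+\tfrac{12}{N^2}-32e_i^4
+\tfrac{32}Np_3e_i-4\big(1-\tfrac1N\big)p_4+24p_4e_i^2 .
\end{align*}
Summing gives
\[
\cL_1\log\|e\|=N-2-Np_4,\qquad
\cL_1p_4=6+(2N-12)p_4+12Np_4^2-16(Np_6-p_3^2).
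\]
Bessel's inequality, for the vector $(e_i^3)_i$ and the orthonormal pair $e$,
$\one/\sqrt N$, gives $Np_6-p_3^2\ge Np_4^2$. With $v=2p_4-1$ we obtain
\[
\cL_1\log\|e\|=\frac{N-4}2-\frac N2v,\qquad \cL_1p_4\le-(N+6)v-Nv^2 .
\]
So the gauge $f=\log\|e\|-\frac N{2(N+6)}p_4$ satisfies $\cL_1f\ge(N-4)/2$. For
$N\geq4$, Lemma~\ref{lem:gauge}(i) applies. The martingale part of $f(\phi(t))$
has bounded integrands and is therefore $o(t)$ a.s. This gives the last claim.
\end{proof}

\section{Synchronization of general networks and phase reduced equations}
\label{sec:general}

For $k=1$, the inequalities for our gauges are strict and scale invariant, so
they tolerate additional terms. We consider two cases.

\medskip\noindent\textbf{Case 1. Drift, common noise and deterministic coupling.}
The scalar model of \cite{AS} is
\begin{equation}\label{eq:full}
d\phi_i=\mathcal F(\phi_i,t)\,dt+\sigma\mathcal K(\phi_i,t)\,dW
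+\sum_{j\neq i}c_{ij}\big(\epsilon\mathcal H(\phi_j,\phi_i)\,dt
+\delta\,\cC(\phi_j,\phi_i)\,dW_{ij}\big),
\end{equation}
where $W$ is independent of the $W_{ij}$. Assume that $\mathcal F$, $\mathcal K$
and $\mathcal H$ are continuous, that they are Lipschitz in the states uniformly
in $t$, and that $\mathcal H(x,x)=0$.

\begin{proposition}[\bit{Strong coupling noise}]
In each case below there are $M,\lambda>0$, independent of $\delta$, such that
the stated bound holds a.s.\ for every solution of \eqref{eq:full} with
$e(0)\ne0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $N\le3$ and $\cC(u)=u$, then
$\limsup_{t\to\infty}t^{-1}\log\|e(t)\|\le M-\lambda\delta^2$.
\item If $\cC$ has order $1$ with ratio $\kappa$ and $r_0=\infty$, and
$N\ge A\kappa^2$, then
$\liminf_{t\to\infty}t^{-1}\log\|e(t)\|\ge\lambda\delta^2-M$.
\end{enumerate}
\end{proposition}

\begin{proof}
The drift vector and the common noise vector each differ from a multiple of
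$\one$ by $O(\|e\|)$. For any gauge $f$, the drift of $f(\phi(t))$ therefore
differs from $\cL f$ by at most a constant $M$, and its martingale part is $o(t)$
a.s. Use the gauges of Theorems~\ref{thm:small} and \ref{thm:size}.
\end{proof}

\noindent\textbf{Case 2. Averaged phase equations.}
Consider smooth oscillators with a stable limit cycle $\gamma$, and with first-
and second-order phase response curves $\boldsymbol Z$ and $\boldsymbol H$. Let
them interact only through a noise with a smooth matrix coefficient $C(x_j,x_i)$.
The averaged equation of \cite[Section~6]{AS} becomes
\begin{equation}\label{eq:phase}
d\phi_i=\Big(\omega+\delta^2\sum_{j\neq i}c_{ij}^2\mathcal H_2(\phi_j-\phi_i)\Big)dt
+\delta\sum_{j\neq i}c_{ij}\,\cC(\phi_j-\phi_i)\,dW_{ij}.
\end{equation}
Here, with $C_u(\xi)=C(\gamma(\xi+u),\gamma(\xi))$,
\[
\mathcal H_2(u)=\frac1{4\pi}\int_0^{2\pi}
\operatorname{tr}[C_u^\top\boldsymbol HC_u]\,d\xi,\qquad
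\cC(u)=\Big(\frac1{2\pi}\int_0^{2\pi}\|\boldsymbol Z^\top C_u\|^2\,d\xi\Big)^{1/2}.
\]
This $\cC$ is Lipschitz, but need not be reciprocal.

\begin{proposition}[\bit{Nondegenerate phase response}]
Suppose that $C(x,x)=0$ and that
\[
c_0^2:=\frac1{2\pi}\int_0^{2\pi}
\big\|\boldsymbol Z^\top\partial_uC_u|_{u=0}\big\|^2d\xi>0 .
\]
Then, for every connected undirected weighted graph, \eqref{eq:phase}
synchronizes locally if $N\le3$ and never synchronizes if $N\ge A$.
\end{proposition}

\begin{proof}
We have $\mathcal H_2(u)=O(u^2)$ and $\cC(u)^2=c_0^2u^2+O(|u|^3)$. So the
generator of \eqref{eq:phase} sends a gauge $f$ to
$c_0^2\delta^2\cL_1f+O(\|e\|)$. Take the gauge of Theorem~\ref{thm:small}, or that
of Theorem~\ref{thm:size} for linear noise, where $k=\kappa=1$. Near $\cS$ the
result is uniformly negative or uniformly positive, respectively. The martingale
part of $f(\phi(t))$ has bounded integrands. The local arguments of
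Lemma~\ref{lem:gauge} now apply with $q$ replaced by $1$.
\end{proof}

This proposition concerns the averaged equation. We make no claim about the
accuracy of the phase reduction over infinite times.

\section{Conclusions}\label{sec:conclusions}

We studied identical scalar oscillators that interact through independent
reciprocal It\^o noises. Noise of finite order can synchronize only networks of
bounded size, uniformly over graphs and weights, and the largest possible size
lies between two powers of the order. One flat coupling function synchronizes
all complete graphs, while no coupling function synchronizes any other connected
regular graph.

Three questions remain open.
(1) For $\cC(u)=u$, we conjecture that no weighted network with $N\ge4$
synchronizes. We have proved this for $N\ge A$, for the graphs of
Theorem~\ref{thm:graph}, and for unweighted complete graphs. We have not computed
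$A$.
(2) The exponents $1/2$ and $16$ in the bounds for $N^*(k)$ do not match, and we
made no attempt to optimize them.
(3) We do not have a full description of the irregular graphs that some coupling
function can synchronize. Stars with at least three leaves are the simplest
unresolved case.

\section*{Appendix}

We compare Proposition~\ref{prop:regular} with Theorem~3 in the March 2021
version of \cite{AS}, on which none of our proofs relies. In \eqref{eq:full}, take
the complete graph with unit weights, $\mathcal F=0$, $\sigma=0$, a small
$\epsilon>0$, and $\mathcal H(x,y)=\cC(x,y)=x-y$. The deterministic coupling
multiplies $e(t)$ by $\exp(-\epsilon Nt)$. By Proposition~\ref{prop:regular}, the
exponential growth rate of $\|e(t)\|$ is at least $\delta^2(N-4)/2-\epsilon N$.
The theorem as printed bounds this rate from above by
\[
\delta^2\Big(\frac{N-1}2-\frac{N^2}{12}\Big)-\epsilon N ,
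\]
which is smaller for $N\ge5$. The derivation in \cite{AS} ends with $4N$ in place
of $12$, and that version fails for $N\ge7$. The discrepancy comes from a
Cauchy--Schwarz step in which a sum over edges is treated as having $N$ terms.
This step affects only the contribution of the coupling noise.

\end{document}
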